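# Sharp Limits on Source-Target Similarity Diversity in Multi-Source Transfer Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-source transfer covariance function gives each source its own similarity coefficient with the target. Wei et al. (2017) proved that it is positive semi-definite for *every* base covariance only if all the coefficients coincide. We study the question that arises in practice, where there is *one* kernel and *one* noisy sample of $n$ points per source. For every Gaussian scale mixture kernel, we bound the largest admissible difference $\Delta_n$ between coefficients by a single spectral formula, and we prove that the formula is sharp for separated sources. For such sources, the coefficients are forced together if and only if the Krein integral of the kernel diverges. The squared exponential kernel gives $\Delta_n=n^{-1/2}\exp(\Theta(\log n/\log\log n))$, rational quadratic kernels give a strictly slower polynomial decay, and Matérn kernels give no decay. For overlapping sources, $\Delta_n$ has order $n^{-1/2}$.

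## 1. Introduction

Transfer regression uses well-sampled source domains to improve prediction in a poorly sampled target domain. With several sources, a model should be able to rely on some more than on others. In a Gaussian process (*GP*), a direct way to do this is to multiply the covariance between source $i$ and the target by a coefficient $\lambda_i$ and leave all other covariances unchanged. This is the multi-source transfer covariance function $TC_{MS}$.

Wei et al. (2017, Theorem 1) found an obstruction. The resulting matrix is positive semi-definite (*PSD*) for every base covariance matrix if and only if

$$\lambda_1=\dots=\lambda_N\in[-1,1]. \tag{1}$$

The necessity of (1) depends on the word "every". It can be witnessed by placing one input in all domains at once and observing it without noise. A practitioner, however, fixes the kernel, has noisy labels, and may have sources in different regions of the input space. The theorem does not say whether any obstruction remains in that situation, or how strong it is.

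We answer both questions for Gaussian scale mixtures. This class contains the squared exponential, rational quadratic and Matérn kernels.

First, we identify the kernels that force (1) on their own, on arbitrary open input regions. They are exactly those whose Krein integral diverges (Theorem 1).

Our main result (Theorem 2) is a finite-sample law. We associate with the kernel an explicit increasing function $M$. If $\Delta_n$ is the largest difference between coefficients for which the noisy covariance matrix is PSD, then for separated sources, almost surely,

$$\int_{2\log^+(1/\Delta_n)}^{\log n}\frac{dt}{M(t)}\asymp 1 .$$

The half of this law that limits $\Delta_n$ needs no separation, and it holds even with a single noisy target point. The other half constructs unequal coefficients that are valid for all target points at once. Neither half assumes any regularity of the mixing measure.

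## 2. Related Work

Bonilla et al. (2008) multiply a base kernel by a PSD matrix of task similarities. Cao et al. (2010) show that a coefficient in $[-1,1]$ is valid for one source. Wei et al. (2017) prove (1) for several sources, and the same obstruction appears in the journal version (Wei et al., 2021). Later work enlarges the model with a coefficient for each pair of domains (Wei et al., 2023) or with kernels on the product of the input space and a set of groups (Li et al., 2021). These conditions guarantee validity for all inputs. Roustant and Deville (2017) characterize finite correlation matrices that are constant on blocks off the diagonal. Chen et al. (2026) study how the geometry of the designs affects prediction, assuming a positive definite similarity matrix.

Our tools come from quasianalyticity. The logarithmic integral governs unique continuation in the theorems of Levinson and Beurling (Levinson, 1940; Koosis, 1988), and dependence in stationary Gaussian processes (Ibragimov & Rozanov, 1978). The uniqueness property used in Theorem 1(a) is of this classical kind. Spreading smallness in successive steps goes back to Bang and was developed by Nazarov et al. (2002) and Borichev et al. (2003). Jaye and Mitkovski (2018) treat functions with rapidly decaying Fourier transforms. Sharp extrapolation bounds are known for several analytic and entire classes (Demanet & Townsend, 2016; Batenkov et al., 2018; Grabovsky & Hovsepyan, 2019). Our cutoff function is the standard infinite convolution (Hörmander, 1983, Section 1.3).

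The contribution here is a pair of matching estimates that covers rough, analytic and entire kernels with one function $M$, together with the resulting law for transfer covariances. We know of no earlier sharp finite-sample version of (1) for a fixed kernel.

## 3. Problem Statement

**Kernel.** We fix a covariance $k(x-x')$ on $\mathbb R^d$ with

$$k(z)=\int e^{-s|z|^2}\mu(ds)=\int e^{i\xi\cdot z}S(|\xi|)\,d\xi,\qquad S(r)=\int(4\pi s)^{-d/2}e^{-r^2/4s}\mu(ds),$$

where $\mu$ is any probability measure on $(0,\infty)$. Thus $k>0$ and $k(0)=1$. The spectral density $S$ is positive, continuous and strictly decreasing to $0$ on $(0,\infty)$.

Let $H$ be the reproducing kernel Hilbert space, with norm $\|\cdot\|$, and put $k_x=k(\cdot-x)$. We write $\|\cdot\|_B$ for the Lebesgue $L^2$ norm on a ball $B$.

**Model.** There are $N\ge2$ sources and a target with index $T=N+1$. Domain $i$ has a finite list of inputs $X_i$ and noise variance $\sigma_i^2$. Given a symmetric matrix $\Lambda$, let $\mathbf K_*$ have entries $\Lambda_{ij}k(x-x')$ for $x\in X_i$ and $x'\in X_j$. Let $\mathbf C_*$ be $\mathbf K_*$ plus the diagonal noise matrix.

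In $TC_{MS}$, $\Lambda_{iT}=\Lambda_{Ti}=\lambda_i$ for $i\le N$, and all other entries equal $1$. For a coefficient vector $a$, put

$$u_i=\sum_{x\in X_i}a_xk_x,\qquad u=\sum_{i\le N}u_i,\qquad u_\lambda=\sum_{i\le N}\lambda_iu_i .$$

Then $a^\top\mathbf K_*a=\sum_{i,j}\Lambda_{ij}\langle u_i,u_j\rangle$. For $TC_{MS}$ this becomes

$$a^\top\mathbf K_*a=\|u\|^2-\|u_\lambda\|^2+\|u_\lambda+u_T\|^2. \tag{2}$$

**Effective degree.** For real $r,m\ge1$, define

$$\varphi(r)=\log\frac{S(1)}{S(r)},\qquad \Psi(m)=\min_{1\le r\le m}\Big\{\varphi(r)+2m\log\frac mr\Big\}. \tag{3}$$

Both functions increase continuously and strictly from $0$ to $\infty$. We set

$$M=\Psi^{-1}:[0,\infty)\to[1,\infty),\qquad J(\ell,L)=\int_\ell^L\frac{dt}{M(t)} .$$

Informally, $M(t)$ is the polynomial degree needed to describe the unit ball of $H$ locally to accuracy $e^{-t/2}$.

Taking $r=m$ or $r=1$ in (3), and separating the cases $r\ge m/e$ and $r<m/e$, gives

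$$\min\{\varphi(m/e),2m\}\le\Psi(m)\le\min\{\varphi(m),2m\log m\}\qquad(m\ge e). \tag{4}$$

By Tonelli's theorem, $J(0,\infty)=\int_1^\infty\Psi(m)m^{-2}dm$. If this is finite, monotonicity gives $\Psi(m)=o(m)$, and then (4) gives $\Psi(m)\ge\varphi(m/e)$ for large $m$. Hence

$$J(0,\infty)=\infty\iff\int_1^\infty\frac{\varphi(r)}{r^2}\,dr=\infty. \tag{5}$$

The integral on the right is the *Krein integral*.

Throughout, $c$ and $C$ denote positive constants that depend only on the kernel and the other fixed data of the statement. They may change from line to line.

## 4. Propagation and Separation Estimates

In this section, we show that $J$ measures both how far the smallness of a function in $H$ must spread and how well two regions can be decoupled.

### 4.1. Propagation of Smallness

**Lemma 1.** *There is $A=A(d)\ge1$ such that, for concentric balls $B\subset B'$ of radii $h\le h'$, every smooth complex function $f$ and every integer $m\ge1$,*

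$$\sup_{B'}|f|\le\Big(\frac{Ah'}h\Big)^m h^{-d/2}\|f\|_B+\Big(\frac{Ah'}m\Big)^mD_m,\qquad D_m=\sup_{x\in B',\,|\theta|=1}|\partial_\theta^mf(x)| .$$

*Proof.* By scaling, let $B$ be the unit ball. Expand a polynomial $p$ of degree less than $m$ in the orthonormal tensor Legendre basis of a cube inscribed in $B$. There are at most $m^d$ terms, with normalizing factors at most $Cm^{d/2}$. The Legendre polynomial of degree $j$ is bounded at $x$ by $(2\max\{1,|x|\})^j$. Hence $\sup_{B'}|p|\le(A_0h')^m\|p\|_B$ for some $A_0(d)$.

Apply this to the Taylor polynomial $p$ of $f$ at $0$, and use $|f-p|(x)\le(e|x|/m)^mD_m$ on both balls. □

**Proposition 1.** *Let $B(s)$ denote balls with a common center, and fix $0<s_0<s_1$. There is $C$ with the following property. If $\ell\ge0$, $Y>0$, and $w\in H$ satisfies*

$$\|w\|\le1,\qquad\|w\|_{B(s_0)}^2\le e^{-\ell-Y},\qquad\|w\|^2_{B(s_1)}\ge e^{-\ell},$$

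*then $J(\ell,\ell+2Y)\le C$.*

*Proof.* Write $w(x)=\int e^{i\xi\cdot x}\omega(\xi)S(|\xi|)\,d\xi$ with $\int|\omega|^2S\le1$. For $R\ge1$, let $w_R$ be the part of this integral over $|\xi|\le R$. Plancherel's theorem gives

$$\|w-w_R\|_{L^2(\mathbb R^d)}^2\le(2\pi)^dS(R)\le Ce^{-\Psi(R)}. \tag{6}$$

For $1\le r\le R$ and an integer $m\geq1$, we have $r^{2m}e^{-\varphi(r)}\le\max\{R,m\}^{2m}e^{-\Psi(m)}$. This follows from (3) when $r\le m$, and from $\varphi(r)\ge\Psi(m)$ when $r>m$. The case $r=1$ shows that the right side is at least $1$, so it also bounds $\int_{|\xi|\le1}|\xi|^{2m}S$. By Cauchy–Schwarz,

$$|\partial_\theta^mw_R|\le CR^{d/2}\max\{R,m\}^me^{-\Psi(m)/2}. \tag{7}$$

*Step 1: one long step.* Let $0<y\le Y$, $R=M(\ell+y)$ and $m=\lceil R\rceil$. Apply Lemma 1 to $w_R$ with radii $s_0,s_1$. With (6) and (7), this gives

$$e^{-\ell/2}\le\|w\|_{B(s_1)}\le C^Re^{-(\ell+y)/2}.$$

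Thus there is $C_1$ such that

$$y\le C_1M(\ell+y)\qquad(0<y\le Y). \tag{8}$$

*Step 2: one short step.* Choose $\alpha>0$ and then $\beta>0$ so that

$$(2A)^\alpha\le e^{1/8},\qquad\alpha C_1\le1,\qquad\beta C_1\le s_0,\qquad4A\beta/\alpha\le e^{-1/\alpha}.$$

Let $\kappa\ge\max\{1,2/\alpha\}$ be a large constant. Suppose that $\kappa M(\ell)\le y\le Y$ and $R:=M(\ell+y)\le y^2$. Put $h=\beta y/R$. We claim that, for $s_0\le s\le s_1$,

$$\|w\|^2_{B(s)}\le e^{-\ell-y}\quad\Longrightarrow\quad\|w\|^2_{B(s+h)}\le e^{-\ell-y/2}. \tag{9}$$

Take $m=\lfloor\alpha y\rfloor$. By (8) and the choice of constants, $M(\ell)\le\alpha y/2\le m\le R$ and $h\le s_0$. Every point of $B(s+h)$ lies within $2h$ of the center of a ball of radius $h$ contained in $B(s)$. So Lemma 1, (6) and (7) give

$$\sup_{B(s+h)}|w_R|\le C(2A)^mh^{-d/2}e^{-(\ell+y)/2}+CR^{d/2}\Big(\frac{2AhR}m\Big)^me^{-\ell/2}.$$

Here $(2A)^m\le e^{y/8}$, $h^{-1}\le y/\beta$, $R\le y^2$ and $(2AhR/m)^m\le e^{-y/2}$. Using (6) again,

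$$\|w\|_{B(s+h)}\le Cy^de^{-\ell/2-3y/8}.$$

The constant does not depend on $\kappa$, and $y\ge\kappa$. This proves (9) when $\kappa$ is large enough.

*Step 3: iteration.* Run through the levels $y_j=2^{-j}Y$, $j\geq0$, as long as $y_j\ge\kappa M(\ell)$, starting from $s=s_0$. If $M(\ell+y_j)\le y_j^2$, enlarge the radius by (9). Otherwise keep it unchanged.

After step $j$ we have $\|w\|^2_{B(s)}\le e^{-\ell-y_{j+1}}<e^{-\ell}$, so the radius never reaches $s_1$. The terms $y_j/M(\ell+y_j)$ of the first kind therefore sum to at most $s_1/\beta$. Those of the second kind sum to at most $\sum_j1/y_j\le2$. The intervals $[0,2\kappa M(\ell)]$ and $[y_j,2y_j]$ cover $[0,2Y]$, so

$$J(\ell,\ell+2Y)\le2\kappa+\sum_j\frac{y_j}{M(\ell+y_j)}\le2\kappa+\frac{s_1}\beta+2 .\qquad\square$$

### 4.2. Separation of Disjoint Regions

For a continuous nondecreasing function $W:[0,\infty)\to[0,\infty)$, write

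$$G(r)=(1+r)^{-d-1}e^{-W(r)}.$$

The constants in the next lemma are uniform in $W$, which is essential below.

**Lemma 2.** *Let $p\in\{d,2d\}$, let $E\subset\mathbb R^p$ be compact, and let $\varepsilon,Q>0$. There are $\tau,C>0$, depending only on these data, with the following property. Suppose $\int_0^\infty W(r)r^{-2}dr\le\tau$. Suppose $F$ is smooth on the $\varepsilon$-neighborhood of $E$ and satisfies $|\partial_i^qF|\le q!\,Q^q$ there, for every coordinate $i$ and every $q\ge0$. Then, for $x\in E$,*

$$F(x)=\int e^{i\zeta\cdot x}\widetilde F(\zeta)\,d\zeta\qquad\text{with}\qquad|\widetilde F(\zeta)|\le CG(|\zeta|)^2 .$$

*Proof.* Put $W_1(r)=2W(r)+(2d+2)\log^+(\tau r)$, and let $r_j=\min\{r:W_1(r)\ge j\}$ for $j\ge1$. Then

$$\frac j{r_j}\le\sum_{q\ge1}\frac1{r_q}=\int_0^\infty\frac{\lfloor W_1(r)\rfloor}{r^2}\,dr\le(2d+4)\tau .$$

Let $h_j=2e\sqrt p/r_j$. Choose $\tau$ so small that this bound guarantees $\sqrt p\sum_jh_j<\varepsilon/2$ and $Qj\le1/h_j$ for all $j$.

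Convolve the indicator of the $\varepsilon/2$-neighborhood of $E$ with the uniform distributions on all the cubes $[-h_j,h_j]^p$. The result $\chi$ is smooth, equals $1$ on $E$, and has compact support in the $\varepsilon$-neighborhood. Placing one derivative on each of the first $q$ factors gives

$$|\partial_i^q\chi|\le\pi_q:=(h_1\cdots h_q)^{-1}.$$

Also $|\partial_i^qF|\le\pi_q$. Since $h_j$ is nonincreasing, $\pi_j\pi_{q-j}\le\pi_q$. Hence $|\partial_i^q(\chi F)|\le2^q\pi_q$.

Let $\widetilde F$ be the Fourier transform of $\chi F$, normalized for the stated inversion formula. For $|\zeta|=r$, integrate by parts $q=\lfloor W_1(r)\rfloor$ times in a coordinate with $|\zeta_i|\ge r/\sqrt p$. Since $r_j\le r$ for $j\le q$,

$$|\widetilde F(\zeta)|\le C(2\sqrt p/r)^q\pi_q\le Ce^{-q}\le CG(r)^2.\qquad\square$$

**Proposition 2.** *Let $U,V\subset\mathbb R^d$ be disjoint compact sets. There are $c_0,C_0>0$ with the following property. Suppose $0\le\ell<\infty$, $\ell\le L\le\infty$ and $J(\ell,L)\le c_0$. Then all finite real combinations $u'=\sum_{x\in U}a_xk_x$ and $u''=\sum_{x\in V}a_xk_x$ satisfy*

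$$\|u'\|^2\le C_0e^\ell\big(\|u'+u''\|^2+e^{-L}|a|_1^2\big).$$

*Proof.* Put $u=u'+u''$ and $\hat a(\xi)=\sum_xa_xe^{i\xi\cdot x}$, so that $\|u\|^2=\int|\hat a|^2S$.

We apply Lemma 2 twice, with data depending only on $U,V,d$. Let $\tau$ be the smaller of the two thresholds. A constant $\gamma\in(0,1]$, also depending only on $U,V,d$, is fixed in Step 2. Extend $\Psi$ by zero to $[0,1]$, and set

$$c_0=\min\{1,\gamma\tau/3\},\qquad W(r)=\big(\min\{\Psi(3r/\gamma),L\}-\ell\big)_+ .$$

The value $W(r)$ is the length of $\{t\in(\ell,L):M(t)\le3r/\gamma\}$. Hence

$$\int_0^\infty W(r)r^{-2}dr=(3/\gamma)J(\ell,L)\le\tau,$$

and Lemma 2 applies. Define the finite quantity

$$Z=\int G(|\xi|)\,|\hat a(\xi)|\,d\xi .$$

*Step 1: $Z$ controls the cross term.* Let $D=\operatorname{dist}(U,V)$, $E=(U\cup V)^2$ and $\varepsilon=D/4$. The four product pieces of $E$ have disjoint $\varepsilon$-neighborhoods. Put $F(x,x')=k(x-x')$ near $U\times V$, and $F=0$ near the other three pieces.

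Near $U\times V$, the vector $z=x-x'$ has $|z|\ge D/2$. Adding a complex number of modulus at most $D/8$ to one coordinate keeps $\operatorname{Re}\sum_iz_i^2$ positive. There the Gaussian mixture is holomorphic and bounded by $1$. By Cauchy's estimate, Lemma 2 applies with $Q=8/D$. Since $G(|(\xi,\eta)|)^2\le G(|\xi|)G(|\eta|)$,

$$|\langle u',u''\rangle|=\Big|\iint\widetilde F(\xi,\eta)\,\hat a(\xi)\,\hat a(\eta)\,d\xi\,d\eta\Big|\le CZ^2 .$$

Thus $\|u'\|^2\le\|u\|^2+CZ^2$. It remains to bound $Z$. We split its integral at $\rho=\gamma M(\ell)$.

*Step 2: low frequencies.* Let $|x|\le b$ on $U\cup V$. For a unit vector $\theta$, a frequency $\xi$ and an integer $m\ge1$, consider

$$F(x)=(b+2)^{-m}e^{-|\xi|}(i\theta\cdot x)^me^{i\xi\cdot x}.$$

By Cauchy's estimate, it satisfies the hypothesis of Lemma 2 with $E=U\cup V$ and $\varepsilon=Q=1$. Summing its representation against $a$ gives

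$$|\partial_\theta^m\hat a(\xi)|\le C(b+2)^me^{|\xi|}Z, \tag{10}$$

with $C$ independent of $m,\theta,\xi$ and $\gamma$.

Write $M_0=M(\ell)$, and choose $r_0\in[1,M_0]$ with $\varphi(r_0)+2M_0\log(M_0/r_0)=\ell$. On the ball of radius $r_0$ about the origin, monotonicity of $S$ gives

$$\|\hat a\|_{B(r_0)}\le Ce^{\varphi(r_0)/2}\|u\| .$$

We claim that, for small enough $\gamma$,

$$\int_{|\xi|\le\rho}G|\hat a|\le Ce^{\ell/2}\|u\|+Z/2. \tag{11}$$

If $\rho\le r_0$, this follows from Cauchy–Schwarz. Otherwise take $m=\lfloor M_0\rfloor$, so that $\rho\le2\gamma m$. Lemma 1 with radii $r_0,\rho$, together with (10), gives

$$\sup_{|\xi|\le\rho}|\hat a|\le C\Big(\frac{A\gamma M_0}{r_0}\Big)^me^{\varphi(r_0)/2}\|u\|+C\big(2A\gamma(b+2)e^{2\gamma}\big)^mZ .$$

If $A\gamma\le1$, the first term is at most $C(M_0/r_0)^{M_0}e^{\varphi(r_0)/2}\|u\|=Ce^{\ell/2}\|u\|$. The coefficient of $Z$ tends to zero with $\gamma$, uniformly in $m\ge1$. Since $\int G(|\xi|)\,d\xi$ is bounded in terms of $d$ alone, we can fix $\gamma$ so that (11) holds.

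*Step 3: high frequencies.* We claim that

$$e^{-W(r)}\le e^\ell\big(S(r)/S(1)+e^{-L}\big)\qquad(r>\rho). \tag{12}$$

Put $m=3r/\gamma>3M_0$. If $\Psi(m)\ge L$, then (12) is immediate. Otherwise $W(r)=\Psi(m)-\ell$, and

$$\Psi(m)-\ell\le m\,J(\ell,\Psi(m))\le m. \tag{13}$$

Let $r_1$ attain the minimum that defines $\Psi(m)$. If $r_1<m/3$, then $r_1$ is also admissible for $\Psi(m/2)$, and

$$\ell\le\Psi(m/2)\le\varphi(r_1)+m\log\frac m{r_1}=\Psi(m)-m\log\frac m{r_1}<\Psi(m)-m .$$

This contradicts (13). Hence $r_1\ge m/3\ge r$, and $S(r)\ge S(r_1)\ge S(1)e^{-\Psi(m)}$. This proves (12).

By Cauchy–Schwarz, (12) and $|\hat a|\le|a|_1$,

$$\Big(\int_{|\xi|>\rho}G|\hat a|\Big)^2\le C\int_{|\xi|>\rho}G|\hat a|^2\le Ce^\ell\big(\|u\|^2+e^{-L}|a|_1^2\big).$$

Combining this with (11) and absorbing $Z/2$ gives a bound of the same form for $Z^2$. Step 1 completes the proof. □

## 5. Transfer Covariance Function with a Fixed Kernel

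### 5.1. Validity without Noise

We call $\Lambda$ *valid on regions* $U_1,\dots,U_N,U_T$ if $\mathbf K_*\succeq0$ for all finite choices $X_i\subset U_i$.

**Theorem 1.**

*(a) Suppose the Krein integral diverges, and let the regions be any sets with nonempty interior. Then $\Lambda$ is valid if and only if $\Lambda\succeq0$. In particular, $TC_{MS}$ is valid if and only if (1) holds.*

*(b) Suppose the Krein integral converges, $U_1,\dots,U_N$ are pairwise disjoint compact sets, and $U_T=\mathbb R^d$. There is $C$ such that $TC_{MS}$ is valid whenever $|\lambda_0|+C\sum_i|\lambda_i-\lambda_0|\le1$ for some real $\lambda_0$.*

*Proof.* (a) Sufficient condition: this is the Schur product theorem.

Necessary condition: suppose a nonzero $w\in H$ vanishes on a ball. After normalization, it satisfies the hypotheses of Proposition 1 for some $s_1$ and $\ell$, and for every $Y$. Then $J(\ell,\infty)<\infty$, contrary to (5). Hence $\{k_x:x\in U_i\}$ spans a dense subspace of $H$ for each $i$.

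Validity therefore implies $\sum\Lambda_{ij}\langle u_i,u_j\rangle\ge0$ for all $u_i\in H$. Taking the $u_i$ to be arbitrary multiples of one unit vector gives $\Lambda\succeq0$. For $TC_{MS}$, the Schur complement turns this into $\lambda\lambda^\top\preceq\mathbf 1\mathbf 1^\top$, which is (1).

(b) Apply Proposition 2 to $U_i$ and the union of the other source regions, with $L=\infty$ and a fixed large $\ell$. This gives $\|u_i\|\le C\|u\|$ for each $i\le N$. Hence

$$\|u_\lambda\|\le\Big(|\lambda_0|+C\sum_i|\lambda_i-\lambda_0|\Big)\|u\|\le\|u\|,$$

and (2) is nonnegative. □

Part (a) implies the theorem of Wei et al. (2017) from a weaker hypothesis. One squared exponential kernel on arbitrarily small, distant balls already forces (1). Part (b) shows that no other kernel in our class could be added to (a).

### 5.2. Diversity Bounds for Finite Noisy Samples

We now make the following assumptions.

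- Each source has $n$ independent inputs from a distribution $P_i$ with compact support. Each $P_i$ dominates a positive multiple of Lebesgue measure on some ball $B_i$.
- The noise levels $\sigma_1,\dots,\sigma_N>0$ and $\sigma_T\ge0$ are fixed.
- The target list $X_T$ contains a point $x_*$ of a fixed bounded set. It is otherwise arbitrary and may depend on $n$.

We call the sources *separated* if they split into two nonempty groups whose unions of supports are disjoint. For $TC_{MS}$, define

$$\Delta_n=\sup\Big\{\max_{i,j}|\lambda_i-\lambda_j|:\lambda\in\mathbb R^N,\ \mathbf C_*\succeq0\Big\},\qquad\ell_n=2\log^+(1/\Delta_n).$$

We have $\|u_\lambda\|^2\le Nn\max_i\lambda_i^2\sum_xa_x^2$, with the sum over source inputs. By (2), the noise alone therefore guarantees

$$\Delta_n\ge cn^{-1/2}. \tag{14}$$

We need a sampling inequality of a standard type.

**Lemma 3.** *Let $x_1,\dots,x_n$ be independent with law $P$. For large $n$, with probability at least $1-2n^{-3}$, every $w\in H$ satisfies*

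$$\int w^2dP\le\frac4n\sum_jw(x_j)^2+C\,\frac{\log n}n\,\|w\|^2 .$$

*Proof.* The operator $\Gamma=\mathbb E[k_x\otimes k_x]$ has trace $1$. Let $\Pi$ project onto its eigenvectors with eigenvalue at least $n^{-5}$, so that $\Pi$ has rank at most $n^5$. Put $\eta=128\log n/n\le1$. On the range of $\Pi$, the independent PSD operators

$$(\Gamma+\eta)^{-1/2}(\Pi k_{x_j}\otimes\Pi k_{x_j}+\eta)(\Gamma+\eta)^{-1/2}$$

have mean $I$ and norm at most $2/\eta$.

The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) implies the following. A sum of $n$ independent PSD matrices of dimension $D$, each with mean $I$ and norm at most $b$, dominates $nI/2$ except with probability at most $De^{-n/(8b)}$. Here that probability is at most $n^{-3}$. Outside this event,

$$\int(\Pi w)^2dP\le\frac2n\sum_j(\Pi w)(x_j)^2+\eta\|w\|^2 .$$

The vectors $z_j=(I-\Pi)k_{x_j}$ have norm at most $1$. For $i\ne j$, they satisfy $\mathbb E\langle z_i,z_j\rangle^2=\operatorname{tr}[(I-\Pi)\Gamma^2]\le n^{-5}$. By Markov's inequality, $\sum_{i\ne j}\langle z_i,z_j\rangle^2\le1$ except with probability $n^{-3}$. Their Gram matrix then has norm at most $2$, so $\sum_j(w-\Pi w)(x_j)^2\le2\|w\|^2$.

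Finally, $\int w^2dP\le\int(\Pi w)^2dP+n^{-5}\|w\|^2$. The three bounds give the claim. □

**Theorem 2 (main theorem).** *For every Gaussian scale mixture, there are deterministic constants $c,C>0$ such that, almost surely, for all large $n$,*

$$\int_{\ell_n}^{\log n}\frac{dt}{M(t)}\le C .$$

*If the sources are separated, then also*

$$\int_{\ell_n}^{\log n}\frac{dt}{M(t)}\ge c .$$

*Proof.* Write $L=\log n$.

Upper bound: suppose $\mathbf C_*\succeq0$. Let $\mathbf C_{SS}\succ0$ be its source block, and let $z$ have entries $\lambda_ik_{x_*}(x)$ for $x\in X_i$, $i\le N$. The principal submatrix for the sources and $x_*$ is PSD, so

$$z^\top\mathbf C_{SS}^{-1}z\le1+\sigma_T^2 .$$

Put $a=\mathbf C_{SS}^{-1}z$, $g=\sum_xa_xk_x$ and $w_i=g-\lambda_ik_{x_*}$. Then $w_i(x)=-\sigma_i^2a_x$ on $X_i$, and the last inequality reads

$$\|g\|^2+\sum_{i\le N}\sigma_i^{-2}\sum_{x\in X_i}w_i(x)^2\le1+\sigma_T^2 .$$

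Since $k_{x_*}\ge c$ on the source supports, evaluation at one point of $X_i$ gives $|\lambda_i|\le C$. Consequently,

$$\|w_i\|\le C_2,\qquad\sum_{x\in X_i}w_i(x)^2\le C,\qquad w_i-w_j=(\lambda_j-\lambda_i)k_{x_*}. \tag{15}$$

The admissible set of $\lambda$ is closed and bounded, so we may choose $\lambda,i,j$ with $|\lambda_i-\lambda_j|=\Delta_n$. By Lemma 3 and the Borel–Cantelli lemma, almost surely for large $n$,

$$\|w_i\|_{B_i}^2+\|w_j\|_{B_j}^2\le CLe^{-L}.$$

If $\ell_n\ge L-4\log L$, then $J(\ell_n,L)\le4\log L/M(L/2)$. This tends to zero, because (4) gives $M(t)\ge\sqrt{t/2}$ for large $t$.

Otherwise $\Delta_n^2\ge e^{-\ell_n}>L^4e^{-L}$, and (15) gives

$$\|w_i\|_{B_j}\ge c\Delta_n-C\sqrt{Le^{-L}}\ge ce^{-\ell_n/2}.$$

Thus $w=w_i/C_2$ has $\|w\|\le1$ and $\|w\|_{B_j}^2\ge e^{-\ell}$, where $\ell=\ell_n+C_3$ for a constant $C_3\ge0$. Put $Y=(L-\ell)/2\ge2\log L-C_3/2$. For large $n$,

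$$\|w\|_{B_i}^2\le CLe^{-Y}e^{-\ell-Y}\le e^{-\ell-Y}.$$

Apply Proposition 1 to $B_i$ and a larger concentric ball containing $B_j$. It gives $J(\ell,L)\le C$. Since $J(\ell_n,\ell)\le C_3$, the upper bound follows.

Lower bound: let $U,V$ be the unions of the supports of the two groups. Let $c_0$ be the constant of Proposition 2, and take $\ell\in[0,L]$ with $J(\ell,L)\le c_0$. For source coefficients $a$ we have $e^{-L}|a|_1^2\le N|a|_2^2$. Hence, for some $C_4\ge1$,

$$\|u'\|^2\le C_4e^\ell\Big(\|u\|^2+\sum_{i\le N}\sigma_i^2\sum_{x\in X_i}a_x^2\Big).$$

Set $\lambda_i=(C_4e^\ell)^{-1/2}$ on the first group and $\lambda_i=0$ on the second. By (2), $\mathbf C_*\succeq0$ for every choice of source inputs in the supports and every target list. Therefore

$$\ell_n\le\ell+\log C_4 .$$

If $J(0,\infty)=\infty$, choose $\ell$ with $J(\ell,L)=c_0$. Then $\ell\to\infty$, and for large $n$,

$$J(\ell_n,L)\ge c_0-\frac{\log C_4}{M(\ell)}\ge\frac{c_0}2 .$$

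If $J(0,\infty)<\infty$, choose a fixed $\ell$ with $J(\ell,\infty)\le c_0$. Then $\ell_n$ is bounded by a constant $\ell_*$, and $J(\ell_n,L)\ge J(\ell_*,\ell_*+1)>0$ for large $n$. □

### 5.3. Overlapping Sources

When the sources overlap, the elementary bound (14) has the correct order for every kernel in our class.

**Proposition 3.** *Join $i$ and $j$ whenever $P_i$ and $P_j$ are not mutually singular. If this graph is connected, then $\Delta_n=O_{\mathbb P}(n^{-1/2})$.*

*Proof.* For an edge $ij$, let $\nu=P_i\wedge P_j\ne0$ be the minimum of the two measures, and let $q_i=d\nu/dP_i\le1$. Put

$$v=\int k_x\,\nu(dx),\qquad v_i=\frac1n\sum_{x\in X_i}q_i(x)k_x .$$

Then $\mathbb Ev_i=v$ and $\mathbb E\|v_i-v\|^2\le1/n$. For every admissible $\lambda$, (15) and Cauchy–Schwarz give

$$|\langle w_i,v\rangle|\le C\big(n^{-1/2}+\|v_i-v\|\big),$$

and the same holds for $j$. Subtract the two inner products and use $\langle k_{x_*},v\rangle\ge c$. This gives $|\lambda_i-\lambda_j|=O_{\mathbb P}(n^{-1/2})$, uniformly over admissible $\lambda$. Summing along a spanning tree completes the proof. □

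## 6. Study of Standard Kernels

We now evaluate Theorem 2 for common kernels. The squared exponential kernel is the one used in the experiments of Wei et al. (2017).

**Corollary 1.** *For separated sources, the following statements hold almost surely.*

*(a) If the Krein integral diverges, then $\Delta_n\to0$. Otherwise $\Delta_n\asymp1$.*

*(b) For the squared exponential kernel,*

$$\Delta_n=n^{-1/2}\exp\Big(\Theta\Big(\frac{\log n}{\log\log n}\Big)\Big).$$

*(c) For a rational quadratic kernel, there are $0<\gamma_1\le\gamma_2<1/2$ such that $n^{-\gamma_2}\le\Delta_n\le n^{-\gamma_1}$ for large $n$.*

*(d) For a Matérn kernel of any finite smoothness, $\Delta_n\asymp1$.*

*All the upper bounds on $\Delta_n$ also hold without separation.*

*Proof.* (a) If $J(0,\infty)=\infty$, the upper bound in Theorem 2 forces $\ell_n\to\infty$. Otherwise the lower bound keeps $\ell_n$ bounded. The proof of Theorem 2 also gives $\Delta_n\le C$. Now use (5).

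(b) For $k(z)=e^{-s|z|^2}$, we have $\varphi(r)=(r^2-1)/(4s)$. Separating the cases $r\le m^{2/3}$ and $r>m^{2/3}$ in (3), and using (4), gives $\Psi(m)\asymp m\log m$. Hence $M(t)\asymp t/\log t$ for large $t$. With $L=\log n$, we get $J(L/2,L)\to\infty$, so eventually $\ell_n\ge L/2$. Theorem 2 then gives $L-\ell_n\asymp L/\log L$.

(c) For $k(z)=(1+|z|^2/b^2)^{-\alpha}$, the density $S(r)$ is proportional to $r^{\alpha-d/2}K_{\alpha-d/2}(br)$, where $K$ is the modified Bessel function. Thus $\varphi(r)\sim br$, and (4) gives $M(t)\asymp1+t$. Theorem 2 becomes

$$\log\frac{1+L}{1+\ell_n}\asymp1 .$$

So $\ell_n/L$ eventually lies in a fixed compact subinterval of $(0,1)$.

(d) Here $S(r)$ is proportional to $(b^2+r^2)^{-\nu-d/2}$, so $\varphi(r)=O(\log r)$ and the Krein integral converges. □

Part (b) and Proposition 3 show that, for the squared exponential kernel, separating the sources gains a factor that is unbounded but smaller than every power of $n$. For a Matérn kernel, separation gains a factor of order $\sqrt n$.

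## 7. Conclusions

We have strengthened the equal-similarity theorem of Wei et al. (2017) to a statement about one kernel and one noisy sample. Among Gaussian scale mixtures, the obstruction survives separation of the sources exactly when the Krein integral diverges. Its finite-sample strength is given by $J(\ell_n,\log n)\asymp1$ for separated sources, and by the order $n^{-1/2}$ for overlapping ones.

The results are asymptotic in $n$, with constants that depend on the dimension, kernel, noise and geometry. They concern the validity of the model and make no claim about predictive accuracy. For sources that touch without overlapping, the upper bound of Theorem 2 and the lower bound (14) apply, but we have not determined the sharp rate.
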